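\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Interval max-plus systems with time windows: reachability is
NEXPTIME-complete, and robust control is undecidable when arcs may be absent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with max-plus linear systems whose delays vary, independently
and at every step, in given intervals, and whose state is subject to time
windows $A\otimes x\preceq x\preceq B\odot x$. The data are integers written in
binary. Reachability between sets defined by linear inequalities, with no bound
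on the horizon, is shown to be NEXPTIME-complete, and the shortest horizon can
be doubly exponential. The upper bound comes from a decomposition of greatest
trajectories into a simply exponential number of periodic phases, whatever the
horizon and the end points. The existence of a controller which enforces the
windows from a given state against all admissible delays is shown to be
undecidable, provided that intervals may have the lower bound
$\varepsilon=-\infty$, that is, that some arcs may be absent at some steps.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Synchronization and delay are described by linear equations over the max-plus
semiring \cite{BCOQ}. Two features of real plants go beyond these equations.
Durations are often known only to lie in intervals \cite{LS}, and some of them
must not exceed given bounds. Brunsch, Hardouin, Maia and Raisch \cite{BHMR}
express such time windows with a dual product $\odot$. They construct a
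projector onto the solutions of $A\otimes X\preceq X\preceq B\odot X$ and extend
it to semirings of intervals, with a view to controlling uncertain systems under
state constraints. A system of this kind can be written
\begin{gather}
x(k+1)=M(k)\otimes x(k)\oplus G\otimes u(k+1),\qquad
M(k)\in\mathbf M=[\underline M,\overline M],\label{eq:dyn}\\
A\otimes x(k)\preceq x(k)\preceq B\odot x(k).\label{eq:win}
\end{gather}

In applications, two questions arise. Can some admissible evolution lead from
one given set of states to another? Can a controller enforce \eqref{eq:win} for
ever, whatever the matrices $M(k)$? Interval arithmetic works on bounds and does
not give exact answers to them.

The first question has been treated by propagating sets, or by unrolling
formulas, along the horizon \cite{ADA,CHLM,MAA22}. A sufficient horizon is known
for irreducible autonomous systems without uncertainty \cite{MAA20}. When one
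step is described by a conjunction of difference inequalities, the iterated
relation is Presburger definable \cite{CJ} and reachability is NP-complete
\cite{BIK}; consistency of the corresponding P-time event graphs, with markings
in unary, is decidable in polynomial time \cite{ZR}. Equation \eqref{eq:dyn},
however, is disjunctive, and together with \eqref{eq:win} it encodes a game. The
closest result on such games is the semilinearity of one-counter energy games
\cite{AAHMKT}, which corresponds to a horizon with only one end. The second
question belongs to the theory of controlled invariance \cite{Katz}, for which
backward reachable sets under disturbances have recently been computed
\cite{LY}. Undecidability is known for related problems on products of finitely
many given matrices \cite{Krob,GK}. There all the entries switch together,
whereas the entries of an interval matrix are independent.

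The following answers are obtained, for integer data written in binary.
\begin{itemize}
\item Reachability between sets defined by linear inequalities is
NEXPTIME-complete, for integer or real dates (Theorem~\ref{thm:reach}). It is
hard already without uncertainty and for sets defined by difference
inequalities. The shortest horizon is at most doubly exponential, and doubly
exponential horizons do occur.
\item Robust control from a given state is undecidable when intervals may have
the lower bound $\varepsilon$ (Theorem~\ref{thm:robust}). This holds with full
observation, nonnegative delays and nondecreasing trajectories.
\end{itemize}

The plan is the following. Section~\ref{sec:prel} fixes the notation and the two
problems. In Section~\ref{sec:sat}, greatest trajectories with prescribed ends
are decomposed into periodic phases. Section~\ref{sec:reach} is devoted to
reachability and Section~\ref{sec:robust} to robust control.

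\section{Preliminaries}\label{sec:prel}

\subsection{Semiring, dual product and intervals}

Let $\varepsilon=-\infty$, $\top=+\infty$, $a\oplus b=\max(a,b)$ and
$a\wedge b=\min(a,b)$. The product and the dual product of a matrix by a vector
are
\[
(A\otimes x)_i=\max_j(a_{ij}+x_j),\qquad (B\odot x)_i=\min_j(b_{ij}+x_j).
\]
The order $\preceq$ is entrywise, and an interval matrix
$[\underline M,\overline M]$ is the set of the matrices lying between its
bounds. A scalar combined with a vector acts on each entry. The sup norm is
denoted $\|\cdot\|$, and $x_S$ is the subvector with indices in $S$. A set
$[a,b]$ of consecutive integers is called a \emph{block}, of length $b-a$.

\subsection{Systems with time windows}

\begin{defn}[System]
A system consists of matrices $\underline M\preceq\overline M$, $G$, $A$ over
$\Z\cup\{\varepsilon\}$ and $B$ over $\Z\cup\{\top\}$. A sequence of vectors
$x(k)$ with finite entries is \emph{admissible} if it satisfies \eqref{eq:win},
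and satisfies \eqref{eq:dyn} for some matrices $M(k)\in\mathbf M$ and some
finite inputs. Dates and finite delays are integers unless otherwise stated.
\end{defn}

\begin{defn}[Reachability]
Given a system and two sets $X_0$, $X_1$ defined by Boolean combinations of
linear inequalities with integer coefficients, decide whether there is an
admissible sequence $x(0),\dots,x(K)$, for some $K\ge0$, with $x(0)\in X_0$ and
$x(K)\in X_1$. A set defined by a conjunction of inequalities $x_i-x_j\le c$ and
$\pm x_i\le c$ is called a \emph{zone}.
\end{defn}

\begin{defn}[Robust control]
Given a system and $x(0)$, decide whether there is a law giving $u(k+1)$ as a
function of $x(0),\dots,x(k)$ under which every infinite sequence of matrices
$M(k)\in\mathbf M$ produces an admissible sequence.
\end{defn}

\subsection{Max-plus relations}

\begin{defn}[Type, max-plus relation]
Two vectors $z,z'\in\Z^{2n}$ have the same \emph{$W$-type} if, for all $a,b$,
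the differences $z_a-z_b$ and $z'_a-z'_b$ are equal, or both greater than $W$,
or both less than $-W$. A \emph{max-plus relation of range $W$} is a set
$R\subseteq\Z^n\times\Z^n$ which is a union of $W$-types and is closed under
$\oplus$. A \emph{trajectory} on $[a,b]$ is a sequence such that
$(x(k),x(k+1))\in R$ for $a\le k<b$. The set of the pairs of ends of
trajectories of length $q$ is denoted $R^q$.
\end{defn}

We assume $n\ge2$ and $W\ge1$ throughout. Trajectories are preserved by $\oplus$
and by the addition of a constant.

\begin{lem}\label{lem:rel}
The pairs $((x,u),(x',u'))$ such that $x,x'$ satisfy \eqref{eq:win} and
$x'=M\otimes x\oplus G\otimes u'$ for some $M\in\mathbf M$ form a max-plus
relation. Any bound $W$ on the absolute values of the finite data is a range.
\end{lem}
\begin{pf}
A suitable $M$ exists if and only if
\[
\underline M\otimes x\oplus G\otimes u'\preceq x'\preceq
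\overline M\otimes x\oplus G\otimes u' .
\]
Indeed, in that case $m_{ij}=\overline m_{ij}\wedge(x'_i-x_j)$ will do. These
inequalities and \eqref{eq:win} are conjunctions of conditions
$z_a\le\max_b(z_b+c_b)$, whose finite constants satisfy $|c_b|\le W$. Each
condition is preserved by $\oplus$ and depends only on the $W$-type.\qed
\end{pf}

\begin{lem}\label{lem:power}
If $R$ is a max-plus relation of range $W$, then $R^q$ is a max-plus relation of
range $W_q=n(q+1)(W+1)$.
\end{lem}
\begin{pf}
Closure under $\oplus$ is clear. Fixing the type of each of the $q$ steps gives
a system of inequalities $z_a-z_b\le c$, with $|c|\le W+1$, in $n(q+1)$
variables. If it is feasible, its projection on the two ends is defined by
difference inequalities whose constants are weights of elementary paths in the
constraint graph. They are at most $W_q$ in absolute value, and $R^q$ is a union
of such projections.\qed
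\end{pf}

\section{Saturated trajectories}\label{sec:sat}

The projector of \cite{BHMR} selects a greatest solution. The corresponding
notion on a finite horizon is studied in this section.

\subsection{Comparison and bounded increments}

\begin{defn}[Saturated trajectory]
A trajectory $x$ on $[a,b]$ is \emph{saturated} if no other trajectory
$y\succeq x$ has the same ends.
\end{defn}

Considering $x\oplus y$ gives an equivalent \emph{comparison principle}: every
trajectory $y$ with $y(a)\preceq x(a)$ and $y(b)\preceq x(b)$ satisfies
$y\preceq x$. The restriction of a saturated trajectory to a block is saturated,
since a greater piece could be spliced in. By comparison, every sample
$x(k),x(k+q),\dots,x(k+tq)$ is then saturated for $R^q$.

\begin{lem}\label{lem:lip}
Let $x$ be saturated for a relation of range $W$, and let $T=(2n)^n$ and
$L=W_T$. The domain of $x$ can be partitioned into at most $2T+1$ blocks, each
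of which has at most $T$ points or is contained in one of the sets
\[
E_q=\{k:\ \|x(k+q)-x(k)\|\le L\},\qquad 1\le q\le T .
\]
\end{lem}
\begin{pf}
Comparing $x(\cdot+q)-L$ with $x$, and $x-L$ with $x(\cdot+q)$, shows that $E_q$
is a block or is empty. Cut the domain at the ends of these blocks. It remains
to prove that any $T+1$ consecutive points meet some $E_q$.

Sort the $n(T+1)$ entries of $x$ at these points, and split the list wherever
two consecutive entries differ by more than $W+1$. Each class has diameter at
most $L$. A class containing no entry of the first or last vector could be
raised by one without changing the type of any step, contrary to saturation.
Hence there are at most $2n$ classes. Among the $T+1$ vectors, two therefore
have their $i$-th entries in the same class for every $i$.\qed
\end{pf}

\subsection{The fastest coordinate}\label{sub:fast}

In this subsection $x$ is saturated for a relation of range $L$, and
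$\|x(k+1)-x(k)\|\le L$ for all $k$. We put $P=n^{2n}$.

\begin{defn}[Band]
A nonempty set $S$ of coordinates is a \emph{band} on a block $J$ if the other
coordinates split into two sets $U$, $V$, possibly empty, such that at every
$k\in J$ the entries in $U$ exceed those in $S$, and the entries in $S$ exceed
those in $V$, by at least $2L+2$. For $k,k+p\in J$ we then write
\[
d_p(k)=\max_{i\in S}\bigl(x_i(k+p)-x_i(k)\bigr).
\]
\end{defn}

\begin{lem}\label{lem:qc}
Each $d_p$ is quasi-convex: $d_p(k)\le\max(d_p(k_1),d_p(k_2))$ whenever
$k_1\le k\le k_2$.
\end{lem}
\begin{pf}
Assume the contrary. On $[k_1,k_2]$, let $c=\max d_p-1$ and $y(k)=x(k+p)-c$.
Then $y_S\preceq x_S+1$, with equality at some entry, and $y_S\preceq x_S$ at
both ends. Widening the gaps around $S$ does not change types. So
$(x_V,x_S,x_U+t)$ and $(y_V-t,y_S,y_U)$ are trajectories for all $t\ge0$. For
large $t$, their sum $\oplus$ is $(x_V,x_S\oplus y_S,x_U+t)$. Its steps have the
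same types as those of $(x_V,x_S\oplus y_S,x_U)$, because within one step of the
latter the three groups are still more than $L$ apart. The latter is thus a
trajectory, which contradicts saturation.\qed
\end{pf}

The next proof adapts the additive chains which serve to bound the periods of
sup-norm nonexpansive maps (see \cite[Ch.~4]{LN}). It begins with the labelling
argument of \cite{Seid}.

\begin{lem}\label{lem:add}
Let $I\subseteq J$ be a block of length at least $2P$. Assume that, for each
$p\le P$, $d_p(k)$ has a constant value $h(p)$ when $k,k+p\in I$. Then
$h(np)=nh(p)$ for some $p\ge1$ with $np\le P$.
\end{lem}
\begin{pf}
The function $h$ is subadditive. Call a family of positive integers $p_j$, with
sum at most $P$, \emph{additive} if $h(\sum p_j)=\sum h(p_j)$. A subfamily of an
additive family is additive.

Take $P+1$ consecutive points of $I$, and colour each pair $k<l$ with some
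$i\in S$ such that $x_i(l)-x_i(k)=h(l-k)$. Label each point with the vector
giving, for each colour, the number of steps of the longest increasing path of
that colour which ends there. The labels are distinct and $P+1>(n^2)^n$. Hence
some monochromatic path has $n^2$ steps, and their lengths form an additive
family.

Among the additive families with $n^2$ terms, choose one with least sum
$\sigma$. Fix $z$ with $[z-P,z+P]\subseteq I$. For each value $p$ in the family,
choose $i=i(p)$ such that $x_i(z-p+\sigma)-x_i(z-p)=h(\sigma)$. Since
$h(\sigma-p)=h(\sigma)-h(p)$, we must have
\[
x_i(z)-x_i(z-p)=h(p),\qquad x_i(z-p+\sigma)-x_i(z)=h(\sigma)-h(p).
\]
If $p<p'$ and $i(p)=i(p')=i$, it follows that
\[
x_i(z-p'+\sigma)-x_i(z-p)=h(\sigma)-h(p')+h(p).
\]
Replacing one term $p'$ by $p$ then gives an additive family with a smaller sum,
which is impossible. So the family has at most $n$ distinct values, and one of
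them occurs at least $n$ times.\qed
\end{pf}

\begin{lem}\label{lem:line}
Let $I$ and $p$ be as in Lemma~\ref{lem:add}, $a=\min I$ and $s=h(p)$. The block
of the integers $t$ with $a+tp\in I$ is covered by at most $2n$ blocks, on each
of which one of the functions $t\mapsto x_i(a+tp)-ts$, $i\in S$, is constant.
\end{lem}
\begin{pf}
These functions are nonincreasing. Call a block $[t,t']$ \emph{flat} if one of
them is constant on it. This means that $d_{(t'-t)p}(a+tp)$ attains its upper
bound $(t'-t)s$. By Lemma~\ref{lem:add}, every block of length $n$ is flat. By
Lemma~\ref{lem:qc}, a flat block has all its right translates flat, or all its
left translates flat, as far as they stay in the domain. Call it a right or a
left block accordingly.

List the maximal flat blocks $[a_j,b_j]$ from left to right. They cover the
domain and have length at least $n$. Let $[a_j,b_j]$ be a right block which is
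not the last one. Then $[a_j+1,b_j+1]$ is flat, so $a_{j+1}=a_j+1$. If
$[a_{j+1},b_{j+1}]$ is a left block, then symmetrically $b_j=b_{j+1}-1$, so it
is a translate of $[a_j,b_j]$. In either case it is a right block.

The maximal right blocks thus have consecutive left ends. If there were $n+1$ of
them, the first $n+1$ would share a point and two of these would come from the
same coordinate. Their union would be flat, contrary to maximality. So there are
at most $n$ maximal right blocks, and likewise at most $n$ maximal left
blocks.\qed
\end{pf}

Say that $x_S$ is \emph{$p$-regular} on a block if, for $k$ and $k+p$ in the
block, $x_S(k+p)-x_S(k)$ depends only on $k$ modulo $p$. This property passes to
sub-blocks and to multiples of $p$.

\begin{proposition}\label{prop:reg}
There is a constant $C=(nLP)^{O(1)}$ with the following property. If $S$ is a
band on $J$, then $J$ can be partitioned into at most $C^{|S|}$ blocks, on each
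of which $x_S$ is $p$-regular for some $p\le P^{|S|}$.
\end{proposition}
\begin{pf}
The partition is refined three times.

First, $d_p$ is quasi-convex with integer values in $[-Lp,Lp]$, so it changes
value at most $4Lp$ times. Cut $J$ at all these changes, for $p\le P$. Split the
blocks of length less than $2P$ into singletons, which are $1$-regular. The
other blocks satisfy the assumption of Lemma~\ref{lem:add}.

Second, take one of them, with its numbers $p$ and $s$. By Lemma~\ref{lem:line}
it splits into at most $2n$ blocks $I'$, for each of which there are $i_0\in S$
and a real number $c$ such that the functions $v_i(k)=x_i(k)-sk/p-c$, $i\in S$,
satisfy on $I'$
\[
v_i(k)-v_i(k+p)\in\{0,1,2,\dots\},\qquad |v_{i_0}(k)|\le2LP .
\]
The last bound holds because $v_{i_0}$ vanishes at the sampled points and
changes by at most $2L$ per step.

Third, let $\bar v_i$ be $v_i$ clipped to the range from $-D$ to $D$, where
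$D=6nLP$. Along a residue class modulo $p$, it is nonincreasing and takes at
most $2D+3$ values. Cut $I'$ after each $k$ with $\bar v(k+p)\ne\bar v(k)$. This
makes at most $nP(2D+2)$ cuts, and $\bar v$ is $p$-periodic on each resulting
block $I''$.

Choose $C=(nLP)^{O(1)}$ so that the three refinements always produce at most
$C/2$ blocks. We conclude by induction on $|S|$. If $|v_i|<D$ on $I''$ for all
$i\in S$, which is always the case when $|S|=1$, then $v=\bar v$ and $x_S$ is
$p$-regular on $I''$.

Otherwise, at some $k_0\in I''$, the values $\bar v_i(k_0)$ spread over at least
$D-2LP\ge6(n-1)LP$. Two consecutive values differ by at least $6LP$, which
splits $S$ into nonempty sets $S^+$ and $S^-$. By periodicity, the entries of
$x_{S^+}$ exceed those of $x_{S^-}$ by at least $6LP$ at all points of $I''$
congruent to $k_0$. Hence they do so by at least $4LP\ge2L+2$ throughout $I''$,
and $S^+$, $S^-$ are bands on $I''$. Superposing their partitions gives at most
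$2C^{|S|-1}$ blocks. On each of them $x_S$ is regular for the product of the two
periods.\qed
\end{pf}

\subsection{Decomposition into phases}

\begin{defn}[Phase]
A \emph{phase} of period $q$ and drift $\delta\in\Z^n$ is a block $[a,a+tq]$,
$t\ge1$, such that $x(a+jq)=x(a)+j\delta$ for $0\le j\le t$, and such that the
pairs $(x(a+jq),x(a+jq+q))$, $0\le j<t$, all have the same $W_q$-type.
\end{defn}

\begin{thm}\label{thm:phases}
Let $R$ be a max-plus relation of range $W$ on $\Z^n$, and let $L$ be as in
Lemma~\ref{lem:lip}. Every saturated trajectory is a concatenation of at most
$(nW)^{O(n^2)}$ single steps and phases. The periods are at most
$Q=(2n)^n n^{2n^2}$ and the drifts have norm at most $QL$.
\end{thm}
\begin{pf}
Use the partition of Lemma~\ref{lem:lip}. The short blocks give single steps. In
a block contained in $E_q$, sample the trajectory every $q$ steps. The sample is
saturated for $R^q$, which has range $L$ by Lemma~\ref{lem:power}, and its
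increments are bounded by $L$. Apply Proposition~\ref{prop:reg} to the band of
all coordinates.

Each $p$-regular block gives an arithmetic progression of vectors, with period
$qp\le Q$ and drift of norm at most $pL$, followed by at most $Q$ single steps.
Along the progression, each difference which enters the type is affine in $j$.
So the $W_{qp}$-type changes at most $4n^2(2W_{qp}+2)$ times, and we cut at
these changes. Since $C=(nW)^{O(n)}$, the bound follows.\qed
\end{pf}

\begin{exmp}
Let $(x,y)\in R$ when $x_1-2\le y_1\le x_1+1$ and $y_2\le x_1\oplus x_2$. The
saturated trajectory with $x(0)=x(3j)=(0,0)$ is, for $0<k<3j$,
\[
x_1(k)=\min(k,6j-2k),\qquad x_2(k)=\min(k-1,2j).
\]
The drift changes from $(1,1)$ to $(-2,0)$ at two thirds of the horizon.
Transients are therefore not confined to the ends.
\end{exmp}

\section{The reachability problem}\label{sec:reach}

\subsection{Upper bound}

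\begin{proposition}\label{prop:upper}
Reachability, with integer or real dates, is in NEXPTIME. If the target is
reachable in an instance of size $\ell$, it is reachable with
$K\le2^{2^{\ell^{O(1)}}}$.
\end{proposition}
\begin{pf}
The case $K=0$ is tested directly. Take the relation of Lemma~\ref{lem:rel}, and
add a coordinate which is required to be constant and not less than the others.
This gives a max-plus relation $R$, and every trajectory of finite length lifts
to it. The trajectories of $R$ which lie above a given one and have the same
ends now form a finite set. So one of them is saturated.

By Theorem~\ref{thm:phases}, $(x,y)\in R^K$ if and only if $(0,x)$ is joined to
$(K,y)$ by a chain of at most $(nW)^{O(n^2)}$ links. A link from $(k,z)$ to
$(k',z')$ is a single step, or satisfies, for some $q\le Q$, some
$\|\delta\|\le QL$ and some $t\ge1$,
\begin{gather*}
k'=k+tq,\qquad z'=z+t\delta,\qquad (z,z+\delta)\in R^q,\\
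(z,z+\delta)\text{ and }(z'-\delta,z')\text{ have the same $W_q$-type.}
\end{gather*}
These conditions do imply $(z,z')\in R^{tq}$. Indeed, a type is defined by a
conjunction of linear inequalities, so all the intermediate pairs have the same
type, and Lemma~\ref{lem:power} applies.

Write the choice of $(q,\delta)$ as a disjunction, and unroll the $q$ steps of
$R^q$. The condition $(x,y)\in R^K$ becomes an existential formula
$\Phi(K,x,y)$ of linear integer arithmetic, computable in exponential time.
Satisfiability of existential linear formulas with integer and real variables is
in NP, and a satisfiable one has a solution of polynomial bit size (see
\cite{Sch}). Adding the conditions $X_0$ and $X_1$ proves both claims for
integer dates.

For real dates, the inequalities defining $R$ are unchanged. A real pair
$z=(x,y)$ is joined in $K$ steps if and only if
$\Phi(K,\lfloor z-z_j\rfloor)$ holds for $j=1,\dots,2n$. Necessity follows
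because rounding down commutes with $\oplus$ and with the addition of integers.
Conversely, add $z_j$ to the $j$-th integer trajectory and take the sum $\oplus$
over $j$. The result is a real trajectory whose pair of ends is
$\bigoplus_j(\lfloor z-z_j\rfloor+z_j)=z$. Integer parts are expressed by linear
inequalities, so the same conclusion holds.\qed
\end{pf}

\subsection{Lower bound}

A \emph{circuit} is an acyclic network of gates $\oplus$, $\wedge$, addition of
an integer constant, and change of sign. It defines a map $\varphi$ which
updates a vector of registers.

\begin{lem}\label{lem:sim}
Let $\varphi$ be given by a circuit and let $v,w$ be integer vectors. The
question whether $\varphi^K(v+Kw)_1\ge1$ for some $K\ge0$ reduces in polynomial
time to reachability between zones with $\underline M=\overline M$, for integer
or real dates. The successful horizons are the numbers $dK$, where $K$ is a
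solution and $d\ge1$ depends only on the circuit.
\end{lem}
\begin{pf}
Carry the opposite of every wire on a second wire. Since
$-(a\wedge b)=(-a)\oplus(-b)$, the changes of sign disappear, and we may assume
that $\varphi$ is isotone. Add registers $r$ with the update $r\mapsto r+w$.
Arrange the circuit in $d$ layers, each reading only the preceding one, and
identify the last layer with the registers $(y,r)$. Every gate becomes a state
coordinate.

Maxima and additions are rows of $M$. A gate $z=a\wedge b$ is replaced by an
input, $z(k+1)=u(k+1)$, two copies $a'(k+1)=a(k)$, $b'(k+1)=b(k)$, and the
window $z\le a'\wedge b'$. Admissible sequences then satisfy
$y(dK)\preceq\varphi^K(y(0))$. Equality is achieved by the greatest inputs, the
copies being initially large enough.

Add a vector $c$ of coordinates which stay constant, and $d$ coordinates which
are permuted cyclically. Both zones require the latter to equal $(1,0,\dots,0)$,
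so that the horizon has the form $dK$. In addition, $X_0$ requires $y=c$ and
$r=v$, and $X_1$ requires $c\preceq r$ and $y_1\ge1$. A successful sequence has
$y(0)\preceq v+Kw$, hence $\varphi^K(v+Kw)_1\ge1$. For the converse, take
$c=v+Kw$ and the greatest inputs.\qed
\end{pf}

We now build a circuit which emits exponentially many pulses of equal length,
this length being determined by the horizon. Min-max operations were used in
\cite{FIS} to produce exponentially many oscillations on a fixed time interval.
Here the pattern has to scale with a horizon which is not part of the input.

Write $[f]_a=(f\wedge a)\oplus(-a)$. For a finite set $Z$ of integers, let
\[
\omega_{Z,\rho}(k)=\pm\min(\operatorname{dist}(k,Z),\rho),
\]
with the sign $+$ when an odd number of points of $Z$ are less than $k$.

\begin{lem}\label{lem:delay}
Let $s,\tau$ be positive integers and $a=2s\tau$. Assume that the points of $Z$
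are not less than $\tau$ and are at least $4\tau$ apart, and that
$[f]_a=2s\,\omega_{Z,\tau}$. Define $g(0)=-a$ and
\[
g(k+1)=\bigl([f(k+1)]_a\wedge(g(k)+s)\bigr)\oplus(g(k)-s).
\]
Then $g=s\,\omega_{Z+\tau,2\tau}$.
\end{lem}
\begin{pf}
Let $t$ be the first point of $Z$. Up to $t-\tau$, both $[f]_a$ and $g$ equal
$-a$. On $[t-\tau,t+3\tau]$ we have
$[f(k)]_a=\min(2s(k-t),a)\ge s(k-t-\tau)$. So $g(k)=s(k-t-\tau)$ there, and $g$
reaches $a$ at $t+3\tau$. It stays equal to $a$ until $\tau$ steps before the
next point of $Z$, where the argument is repeated with opposite signs.\qed
\end{pf}

\begin{lem}\label{lem:pulse}
For every $m\ge1$, a circuit and vectors $v,w$ with the following property can
be constructed in time polynomial in $m$. If $K=8^{m+1}N$ for an integer
$N\ge1$, and the registers start at $v+Kw$, then a designated wire equals $1$ on
$2^m$ blocks of $N+1$ points and equals $-1$ elsewhere. These blocks are
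separated from each other, and from $0$ and $K$, by at least $N$ points.
\end{lem}
\begin{pf}
For $0\le j\le m$, put $\tau_j=K/8^{j+1}$ and $s_j=2^{m-j}8^{m+1}$. The $s_j$
are constants, and $s_j\tau_j=16^{m-j}K$. Hence the levels $2s_j\tau_j$ and
$4s_j\tau_j$ can be stored in registers and used in initial values. Let
$f_0(k)=2s_0(k-2\tau_0)$, which is held by one register, and
$Z_0=\{2\tau_0\}$.

Suppose that $[f_j]_{4s_j\tau_j}=2s_j\,\omega_{Z_j,2\tau_j}$, where $Z_j$
consists of $2^j$ points, not less than $2\tau_j$ and at least $8\tau_j$ apart.
Apply Lemma~\ref{lem:delay} to $f_j$ with $s=s_j$, once for $\tau=\tau_j$ and
once for $\tau=2\tau_j$. This gives two registers $g$ and $g'$. The wire
\[
f_{j+1}=\bigl(g\wedge(-g')\bigr)\oplus\bigl((-g)\wedge g'\bigr)
\]
has absolute value $\min(|g|,|g'|)$, and is positive exactly when $g$ and $g'$
have opposite signs. Therefore
\[
f_{j+1}=s_j\,\omega_{Z_{j+1},2\tau_j},\qquad
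Z_{j+1}=(Z_j+\tau_j)\cup(Z_j+2\tau_j).
\]
For $j<m$ we have $s_j=2s_{j+1}$ and $\tau_j=8\tau_{j+1}$, so the assumption
holds for $j+1$.

Finally $\tau_m=N$, and $[f_{m+1}+1]_1$ equals $1$ on the blocks $[t+N,t+2N]$,
$t\in Z_m$, and $-1$ elsewhere. The last block ends at
$2\tau_0+2\sum_j\tau_j<5K/8$.\qed
\end{pf}

\begin{exmp}
For $m=1$ we have $K=64N$, $Z_0=\{16N\}$ and $Z_1=\{24N,32N\}$. The pulses are
$[25N,26N]$ and $[33N,34N]$.
\end{exmp}

\begin{thm}\label{thm:reach}
With integer data written in binary, reachability is NEXPTIME-complete, for
integer or real dates. It remains so when $\underline M=\overline M$ and $X_0$,
$X_1$ are zones. There are such instances, of size polynomial in $m$, whose
target is reachable but only with horizons of at least $2^{2^m}$.
\end{thm}
\begin{pf}
Membership is Proposition~\ref{prop:upper}. For hardness we use succinct 3SAT,
which is NEXPTIME-complete \cite{PY,Pap}: a Boolean circuit outputs the $j$-th
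of $2^m$ clauses, and one asks whether their conjunction is satisfiable. As in
\cite{SM}, an assignment is coded by residues. The $i$-th variable is true when
the $i$-th prime divides $N+1$.

Boolean gates are circuit gates on $\{-1,1\}$. So a machine working in
polynomial space can be added to the circuit of Lemma~\ref{lem:pulse}, reading
the designated wire. It treats the clauses in turn. For each clause, it computes
the primes of the three variables by trial division, and waits for the next
pulse. It counts the points of this pulse modulo the three primes, with one
increment per step, and tests the clause as soon as the pulse ends. It rejects
if the clause is false, or if a pulse begins before the primes are ready. It
accepts after the last clause, and keeps its verdict.

An independent counter counts the steps modulo $8^{m+1}$. The first register
starts at $-1$. It is updated to the minimum of the new acceptance bit and of a
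bit stating that the new value of this counter is zero.

If $\varphi^K(v+Kw)_1\ge1$, then $K=8^{m+1}N$ with $N\ge1$. So
Lemma~\ref{lem:pulse} applies, and the assignment coded by $N+1$ satisfies every
clause. Conversely, by the Chinese remainder theorem, a satisfying assignment is
coded by arbitrarily large numbers $N+1$. For large $N$ the machine is always
ready in time, and it accepts. Lemma~\ref{lem:sim} completes the reduction.

For the last claim, let the $j$-th clause assert the $j$-th variable. Then $N+1$
must be a multiple of the product of the first $2^m$ primes.\qed
\end{pf}

\section{Robust control under interval uncertainty}\label{sec:robust}

A max-plus automaton consists of a column $\iota$, a row $\kappa$ and a square
matrix $\mu(b)$ for each letter $b$, all over $\Z\cup\{\varepsilon\}$. The value
of a word $\pi=b_1\cdots b_\ell$ is $\kappa\otimes\mu(\pi)\otimes\iota$, where
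$\mu(\pi)=\mu(b_\ell)\otimes\dots\otimes\mu(b_1)$. By Krob's theorem \cite{Krob}
(see also \cite{ABK}), it is undecidable whether every word has a nonnegative
value. Call the automaton \emph{nonnegative} in that case.

\subsection{A normal form for automata}

Given matrices $\nu(b)$ and integers $w_b$, let $w(\sigma)$ be the sum of the
$w_b$ along the word $\sigma$. Define a free and a clipped evolution by
\[
\eta(\sigma b)=\nu(b)\otimes\eta(\sigma),\qquad
\xi(\sigma b)=0\wedge\bigl(\nu(b)\otimes\xi(\sigma)\bigr).
\]
On the empty word, both equal the vector $-\mathbf 1$ with all entries $-1$.

\begin{lem}\label{lem:aut}
From an automaton one can compute matrices $\nu(b)$ over a larger alphabet,
weights $w_b\in\{-1,0,1\}$, an index $f$ and an integer $\theta\ge0$ such that:
\begin{enumerate}
\item if the automaton is nonnegative, then $\xi_f(\sigma)=0$ for every $\sigma$
with $w(\sigma)>\theta$;
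\item otherwise, $\eta_f(\sigma)<0$ for some $\sigma$ with $w(\sigma)>\theta$.
\end{enumerate}
\end{lem}
\begin{pf}
We start with a familiar restarting device (see e.g.\ \cite{DGM}). Add a state
whose entry is left unchanged by all letters, and a letter $\#$ which maps a
vector $(z,z')$ to $(\kappa\otimes z)+(\iota,0)$. Choose $\theta\ge0$ with
$(\iota,0)-\theta\preceq-\mathbf 1$. If the automaton is nonnegative, the new
entry of $\mu(\pi)\otimes(-\mathbf 1)$ is at least $-\theta$ for every $\pi$. If
a word $\pi_0$ has a negative value, then for $\pi=\#(\pi_0\#)^r$ with $r$
large, all entries of $\mu(\pi)\otimes(-\mathbf 1)$ are less than $-\theta-1$.

Give these letters the weight $0$. Add letters $\alpha$ and $\beta$, of weights
$-1$ and $1$, which add their weight to every entry. Finally add a state $f$
which records the greatest entry met so far. That is, $\nu(b)$ extends $\mu(b)$
by $\nu(b)_{ff}=0$, $\nu(b)_{fi}=\max_j\mu(b)_{ji}$ and
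$\nu(b)_{if}=\varepsilon$ for $i\ne f$.

Outside $f$ we have $\eta(\sigma)=w(\sigma)+\mu(\pi)\otimes(-\mathbf 1)$, where
$\pi$ is $\sigma$ with $\alpha$ and $\beta$ erased. In the first case,
$w(\sigma)>\theta$ thus forces a nonnegative entry. The two evolutions agree
until such an entry first appears. At that moment $\xi_f$ becomes $0$, and it
remains so. In the second case, take $\sigma=\alpha^m\pi\beta^{m+\theta+1}$,
with $\pi$ as above and $m$ large. All entries then stay negative.\qed
\end{pf}

\subsection{The system}

The system contains one \emph{gate} for each possible operation. The uncertainty
decides which gates advance, and time windows transmit this choice to all the
entries of a vector.

There are two holding gates $h_0,h_1$, and two gates $(b,0),(b,1)$ for each
letter $b$. The indices $0,1$ are read modulo $2$. The arcs are
\[
h_t\to h_t,\qquad h_t\to(b,t),\qquad(b,t)\to h_{t+1}.
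\]
A gate $g=(b,t)$ has $w_g=w_b$ and $\nu(g)=\nu(b)$. A holding gate has weight
$0$ and the identity matrix. Choose an integer $c\ge2$ such that all finite
entries of the matrices $c+w_g+\nu(g)$ are nonnegative.

The state consists of scalars $y^+_g,y_g$ and vectors $v_g,q_g$ for each gate,
and of three scalars $r,z,o$. In the following equations, a prime denotes the
value at step $k+1$:
\begin{align*}
(y^+_g)'&=y^+_g\oplus\bigoplus_{e\to g}\bigl(m_{ge}(k)+y^+_{e}\bigr),
 &&m_{ge}(k)\in[\varepsilon,\,c+w_g],\\
y_g'&=y_g\oplus y^+_g, &&r'=r+c,\\
v_g'&=v_g\oplus\bigoplus_{e\to g}\bigl(c+w_g+\nu(g)\otimes q_{e}\bigr),
 &&z'=z\oplus\bigoplus_g y_g,\\
q_g'&=q_g\oplus u_g', &&o'=o\oplus r\oplus\bigoplus_g q_{g,f}.
\end{align*}
The time windows are
\begin{equation}\label{eq:w}
q_g\preceq y_g\wedge v_g\quad\text{for all }g,\qquad z\le o .
\end{equation}
Initially $v_g=q_g=-\mathbf 1$, $r=\theta$, $y^+_{h_0}=c$, and the other scalars
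are $0$.

This system has the form \eqref{eq:dyn}--\eqref{eq:win}, and all its coordinates
are nondecreasing. Consequently $y(k+1)=y^+(k)$, so that $y$ obeys the same
uncertain recursion as $y^+$, with a prescribed first step. For the same reason,
\begin{gather}
v_g(k+1)=(-\mathbf 1)\oplus\bigoplus_{e\to g}
 \bigl(c+w_g+\nu(g)\otimes q_{e}(k)\bigr),\label{eq:v}\\
z(k+1)\le o(k+1)\iff
\max_g y_g(k)\le(\theta+ck)\oplus\max_g q_{g,f}(k).\label{eq:test}
\end{gather}

\begin{proposition}\label{prop:yes}
If the automaton is nonnegative, the law $u_g(k+1)=y^+_g(k)\wedge v_g(k+1)$,
which is a function of the state at step $k$, enforces \eqref{eq:w} for all
admissible delays.
\end{proposition}
\begin{pf}
The law gives $q_g=y_g\wedge v_g$ at every step. We claim that, for all $g$ and
$k$, there is a word $\sigma$ with
\[
y_g(k)\le ck+w(\sigma),\qquad q_g(k)\succeq y_g(k)+\xi(\sigma).
\]
For $k=0$ the empty word will do. If $y_g(k+1)=y_g(k)$, keep the same word.
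Otherwise $y_g(k+1)\le c+w_g+y_{e}(k)$ for some arc $e\to g$. Let $\sigma$ be
the word of $e$ at step $k$. By \eqref{eq:v},
\[
v_g(k+1)\succeq c+w_g+y_{e}(k)+\nu(g)\otimes\xi(\sigma)
\succeq y_g(k+1)+\nu(g)\otimes\xi(\sigma).
\]
So the claim holds with $\sigma b$ if $g=(b,t)$, and with $\sigma$ if $g$ is a
holding gate.

If $w(\sigma)\le\theta$, then $y_g(k)\le\theta+ck$. If not,
Lemma~\ref{lem:aut} gives $y_g(k)\le q_{g,f}(k)$. Hence the inequality in
\eqref{eq:test} holds.\qed
\end{pf}

\begin{proposition}\label{prop:no}
If the automaton is not nonnegative, there is a finite sequence of admissible
delays for which every sequence of inputs violates \eqref{eq:w}.
\end{proposition}
\begin{pf}
Take $\sigma=b_1\cdots b_\ell$ from the second part of Lemma~\ref{lem:aut}, and
a large integer $H$. Consider the following walk from $h_0$. Stage $0$ consists
of $H$ visits to $h_0$. For $1\le t\le\ell$, stage $t$ consists of one visit to
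$g_t=(b_t,t-1)$, followed by $H$ visits to $h_t$. In the recursion for $y$, give
the traversed arc its greatest delay, and all the other arcs the delay
$\varepsilon$. This agrees with the prescribed first step.

Let a tilde denote subtraction of $ck$ at step $k$. At the visited gate,
$\tilde y_g$ is the weight of the current prefix of $\sigma$, so it is at most
$\ell$. The other $y_g$ do not move. Assume that the inputs respect the windows
on $q$. From step $H$ on, a gate which was not visited during the last $H$ steps
satisfies $\tilde q_g\preceq-\Theta$, where $\Theta=cH-\ell$. Call such a gate
closed. From step $H$ on, the term $-\mathbf 1$ in \eqref{eq:v} also lies below
$-\Theta$ after subtraction. Put
\[
\zeta_0=-\mathbf 1,\qquad
\zeta_t=\bigl(w_{b_t}+\nu(b_t)\otimes\zeta_{t-1}\bigr)\oplus(-\Theta).
\]
At the end of stage $t$, all gates except $h_t$ are closed. We prove by
induction that $\tilde q_{h_t}\preceq\zeta_t$ at that moment.

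In stage $0$, the gates other than $h_0$ have $q_g(0)=-\mathbf 1$ and
$q_g\preceq y_g=0$. So $\tilde q_g\preceq-\mathbf 1$ for them, and \eqref{eq:v}
gives the same bound for $h_0$.

In stage $t\ge1$, all gates except $h_{t-1}$, $g_t$ and $h_t$ remain closed.
Apart from itself, $h_{t-1}$ has only closed predecessors. So the bound
$\tilde q_{h_{t-1}}\preceq\zeta_{t-1}$ persists throughout the stage. As
$h_{t-1}$ is the only predecessor of $g_t$, we get
$\tilde q_{g_t}\preceq\zeta_t$ throughout. Finally $h_t$ is closed when the
stage begins, and its predecessors are itself, $g_t$ and closed gates. So
$\tilde q_{h_t}\preceq\zeta_t$.

As $H$ grows, $\zeta_\ell$ decreases to $w(\sigma)+\eta(\sigma)$, whose entry
$f$ is less than $w(\sigma)$. Hence, for large $H$, at the end of the walk we
have $\max_g\tilde q_{g,f}<w(\sigma)$ and $\theta<w(\sigma)$, whereas
$\tilde y_{h_\ell}=w(\sigma)$. By \eqref{eq:test}, the window $z\le o$ is
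violated at the next step.\qed
\end{pf}

\begin{thm}\label{thm:robust}
Robust control is undecidable when intervals may have the lower bound
$\varepsilon$. It remains so when all finite entries of $\underline M$,
$\overline M$ and $G$ are nonnegative, the diagonal of $\underline M$ is finite,
$A=\varepsilon$, and the entries of $B$ are $0$ or $\top$.
\end{thm}
\begin{pf}
The system above is computable from the automaton and has these properties. By
Propositions~\ref{prop:yes} and~\ref{prop:no}, a suitable law exists if and only
if the automaton is nonnegative.\qed
\end{pf}

\begin{rem}
The result does not depend on how much the controller knows beyond the past
events. In the positive instances, each input simply fires at the first of two
observed events. In the negative ones, even a controller which knows all the
delays in advance fails. Both propositions also hold for real dates and delays.
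\end{rem}

\section{Conclusion}

Two exact questions on interval max-plus systems with time windows
$A\otimes x\preceq x\preceq B\odot x$ have been considered, for integer data in
binary and delays which vary independently at each step. Reachability is
NEXPTIME-complete. Greatest trajectories have at most exponentially many phases,
and exponentially many pulses suffice to read a satisfying assignment from the
length of the horizon. Robust control is undecidable when some arcs may be
absent, so that no terminating synthesis method can be both sound and complete
on that class. The latter proof relies on the lower bounds $\varepsilon$. It
does not settle the case in which every uncertain entry has two finite bounds.

\begin{thebibliography}{99}

\bibitem{AAHMKT} P.A. Abdulla, M.F. Atig, P. Hofman, R. Mayr, K. Narayan Kumar,
P. Totzke, Infinite-state energy games, in: Proc. CSL-LICS, 2014.
arXiv:1405.0628.

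\bibitem{ADA} D. Adzkiya, B. De Schutter, A. Abate, Computational techniques for
reachability analysis of max-plus-linear systems, Automatica 53 (2015) 293--302.

\bibitem{ABK} S. Almagor, U. Boker, O. Kupferman, What's decidable about
weighted automata?, Inform. and Comput. 282 (2022) 104651.

\bibitem{BCOQ} F. Baccelli, G. Cohen, G.J. Olsder, J.-P. Quadrat,
Synchronization and Linearity, Wiley, 1992.

\bibitem{BIK} M. Bozga, R. Iosif, F. Kone\v{c}n\'y, The complexity of
reachability problems for flat counter machines with periodic loops,
arXiv:1307.5321.

\bibitem{BHMR} T. Brunsch, L. Hardouin, C.A. Maia, J. Raisch, Duality and
interval analysis over idempotent semirings, Linear Algebra Appl. 437 (2012)
2436--2454.

\bibitem{CHLM} R.M.F. C\^andido, L. Hardouin, M. Lhommeau, R. Santos Mendes,
Conditional reachability of uncertain max plus linear systems, Automatica 94
(2018) 426--435.

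\bibitem{CJ} H. Comon, Y. Jurski, Multiple counters automata, safety analysis
and Presburger arithmetic, in: Proc. CAV, 1998.

\bibitem{DGM} L. Daviaud, P. Guillon, G. Merlet, Comparison of max-plus automata
and joint spectral radius of tropical matrices, in: Proc. MFCS, 2017.

\bibitem{FIS} J. Fearnley, R. Ibsen-Jensen, R. Savani, One-clock priced timed
games are PSPACE-hard, in: Proc. LICS, 2020.

\bibitem{GK} S. Gaubert, R.D. Katz, Reachability problems for products of
matrices in semirings, Internat. J. Algebra Comput. 16 (2006) 603--627.

\bibitem{Katz} R.D. Katz, Max-plus $(A,B)$-invariant spaces and control of timed
discrete-event systems, IEEE Trans. Automat. Control 52 (2007) 229--241.

\bibitem{Krob} D. Krob, The equality problem for rational series with
multiplicities in the tropical semiring is undecidable, Internat. J. Algebra
Comput. 4 (1994) 405--425.

\bibitem{LN} B. Lemmens, R. Nussbaum, Nonlinear Perron--Frobenius Theory,
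Cambridge University Press, 2012.

\bibitem{LY} Y. Li, X. Yin, On the computation of backward reachable sets for
max-plus linear systems with disturbances, arXiv:2603.27902, 2026.

\bibitem{LS} G.L. Litvinov, A.N. Sobolevskii, Idempotent interval analysis and
optimization problems, Reliab. Comput. 7 (2001) 353--377.

\bibitem{MAA20} M.S. Mufid, D. Adzkiya, A. Abate, Symbolic reachability analysis
of high dimensional max-plus linear systems, arXiv:2007.04510, 2020.

\bibitem{MAA22} M.S. Mufid, D. Adzkiya, A. Abate, SMT-based reachability
analysis of high dimensional interval max-plus linear systems, IEEE Trans.
Automat. Control 67 (2022) 2700--2714.

\bibitem{Pap} C.H. Papadimitriou, Computational Complexity, Addison-Wesley,
1994.

\bibitem{PY} C.H. Papadimitriou, M. Yannakakis, A note on succinct
representations of graphs, Inform. and Control 71 (1986) 181--185.

\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley,
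1986.

\bibitem{Seid} A. Seidenberg, A simple proof of a theorem of Erd\H{o}s and
Szekeres, J. London Math. Soc. 34 (1959) 352.

\bibitem{SM} L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential
time, in: Proc. STOC, 1973.

\bibitem{ZR} D. Zorzenon, J. Raisch, Consistency of P-time event graphs is
decidable in polynomial time, arXiv:2312.10764, 2023.

\end{thebibliography}
\end{document}
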